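# Finding and Recognizing Global Minima of Concave Functions under Many Randomly Oriented Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary concave function on $\mathbf R^n$ is minimized subject to $m+n$ linear inequalities in general position. Only the directions of the inequalities are random. They are chosen uniformly among those giving a nonempty bounded feasible set. If adjacent vertices have distinct function values, a randomized algorithm reaches a local minimum after an expected number of linear programs that is polynomial in $n$ and in the number of bits of relative precision needed to separate those values. This minimum is global with probability at least $1-n/m$. One further linear program proves that it is global with probability $1-O(\Lambda\sqrt{n^3\log (2m)/m})$, where $\Lambda$ is the number of binary orders of magnitude spanned by the slacks. When function values may tie, the same conclusions hold for $\varepsilon$-approximate solutions, with a count that for rational constraints is polynomial in their length and in $\log(1/\varepsilon)$.

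**Key words.** Global minimization, concave programming, sufficient conditions, average case analysis.

## 1. Introduction

The subject of this paper is the average difficulty of the problem

$$\operatorname*{global\,min}_{x\in\Omega}\ \psi(x),\qquad \Omega=\{x\in\mathbf R^n: s_l(x)\ge 0,\ l=1,\dots,M\}, \tag{GP}$$

where $\psi$ is concave, the slacks $s_l$ are affine, $M=m+n$ with $m\ge1$, and $\Omega$ is nonempty and bounded. This includes the usual form $Ax\le b$, $x\ge0$ with $m$ rows. The function $\psi$ need not be separable, quadratic or differentiable, and $n$ counts both the linear and the nonlinear variables.

Problem (GP) is NP-hard. Even finding a vertex with no better neighbor is PLS-hard, since for $\psi=-\sum c_{ij}(x_i-x_j)^2$ on the unit cube, with $c_{ij}\ge 0$, it is the local maximum cut problem (Schäffer and Yannakakis 1991). Computational experience is often better. Phillips and Rosen (1993) noted that their methods tend to meet the optimal vertex early and then spend many iterations confirming it. For separable $\psi$ they gave a condition, checked by one linear program, that can end this second phase at once. Their work raises two questions. Is the global minimum usually easy to find? Can a single linear program usually recognize it?

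These questions are studied here in the *sign-invariant model* used in the probabilistic analysis of the simplex method (May and Smith 1982; Haimovich 1983; Adler and Megiddo 1985; Todd 1986; Adler, Karp, and Shamir 1987). The hyperplanes $H_l=\{s_l=0\}$ are fixed and in *general position*: any $n$ of them meet in exactly one point, called a *basic point*, and no $n+1$ have a point in common. The function $\psi$ is also fixed. It is concave on a convex body $X$ whose interior contains all basic points. For $\sigma\in\{-1,1\}^M$ let

$$\Omega_\sigma=\{x:\sigma_l s_l(x)\ge0,\ l=1,\dots,M\}.$$

The vector $\sigma$ is drawn uniformly from the set $\Sigma$ of those for which $\Omega_\sigma$ is nonempty and bounded. Results for this model carry over, by averaging, to constraints drawn independently of $\psi$ from any distribution that is almost surely in general position and is unchanged by reversing an inequality, conditioned on a nonempty bounded feasible set.

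Suppose that adjacent vertices have distinct values of $\psi$. The following statements are proved for every such concave function and every arrangement in general position.

1. The expected number of strict local minima is at most $1+n/m$ (Theorem 1).
2. For all $m$ and $n$, a vertex with no better neighbor is found with an expected number of linear programs polynomial in $n$ and in logarithmic measures of precision and conditioning. It is the global minimum with probability at least $1-n/m$ (Theorem 4).
3. If $m$ is large compared with $n^3\Lambda^2\log m$, one more linear program proves global optimality with probability close to one (Theorem 3). Here $\Lambda$ is a logarithmic measure of the spread of the slacks. For Gaussian constraints, $m\gg n^3\log^3 m$ is enough.

Theorem 5 removes the assumption of distinct values at the cost of an error $\varepsilon$.

These results have limits. The claim of global optimality in statement 2 is empty when $m\le n$. The failure probabilities refer to a fraction of the instances, so repeating the algorithm is not guaranteed to reduce them. The objective must not depend on $\sigma$, which excludes the test problems of Phillips and Rosen, where the maximizer of the concave term was deliberately placed inside $\Omega$. They made that choice because unrestricted problems had been seen to have far fewer local minima, an observation consistent with statement 1.

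The earlier probabilistic results closest to these restrict the form of the objective. Kelner and Nikolova (2007) treat randomly rotated quasiconcave functions of constant rank over integral polytopes. Burer and Ye (2020) and Chen (2026) prove that semidefinite relaxations are exact for certain random quadratic programs. The sign-invariant analysis itself has been carried over to mean payoff games by Allamigeon, Benchimol, and Gaubert (2014). Theorem 1 below is a direct extension of the classical observation that a basic point minimizes a generic linear function for only one orientation, and the optimality test is due to Tuy (1964). The main contributions are the proof that this test succeeds on most instances, and the algorithm with its analysis.

Section 2 gives the sufficient conditions and bounds the probability that they fail. Section 3 describes the algorithm, and Section 4 bounds its work and its error. Section 5 contains two examples. The first shows that Theorem 1 is nearly sharp for $m\gg n$ and that typical feasible sets can have $2^n$ vertices. The second shows that the original condition of Phillips and Rosen, applied on the initial rectangle, cannot replace the test in statement 3.

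## 2. Sufficient Conditions

Let $V$ be the set of basic points, and for $v\in V$ let $B(v)$ be the set of the $n$ indices $j$ with $s_j(v)=0$. By a *line* we mean an intersection of $n-1$ of the hyperplanes. Each line contains $m+1$ basic points. For $j\in B(v)$, let $L_j(v)$ be the line through $v$ determined by $B(v)\setminus\{j\}$.

An arrangement in general position has $\binom{M-1}{n}$ bounded regions (Buck 1943). Writing $K=|\Sigma|$, we therefore have

$$|V|=\binom Mn=\Big(1+\frac nm\Big)K. \tag{1}$$

Each $\Omega_\sigma$, $\sigma\in\Sigma$, is a simple polytope of dimension $n$. At a vertex $v$ it has one edge on each line $L_j(v)$, leaving $v$ in the direction in which $\sigma_js_j$ increases.

Call a vertex *edge-minimal* if its value of $\psi$ is strictly smaller than that of each neighbor. Such a vertex is a strict local minimum, because nearby feasible points are convex combinations of it and its neighbors. Let $\Delta$ be the least value of $|\psi(u)-\psi(u')|$ over all edges $[u,u']$ of all the polytopes $\Omega_\sigma$, $\sigma\in\Sigma$.

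THEOREM 1. *A point is a strict local minimum of $\psi$ on at most one $\Omega_\sigma$, and the expected number of strict local minima is at most $1+n/m$. If $\Delta>0$, then with probability at least $1-n/m$ there is exactly one strict local minimum, and it is the global minimum.*

*Proof.* A concave function has no strict local minimum in the interior of a segment. Hence every strict local minimum is a vertex. Suppose $v$ is a vertex of both $\Omega_\sigma$ and $\Omega_{\sigma'}$, where $\sigma\ne\sigma'$. The two sign vectors agree outside $B(v)$, so they differ at some $j\in B(v)$. The two edges on $L_j(v)$ then form a segment with $v$ in its interior, and $v$ cannot be a strict local minimum on both. The total number of strict local minima over all $\sigma$ is thus at most $|V|$, and (1) gives the bound on the expectation.

If $\Delta>0$, every globally optimal vertex is edge-minimal, so every $\Omega_\sigma$ has at least one strict local minimum. The probability of having two or more is then at most $n/m$. □

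The theorem also yields a familiar fact about arrangements, which will be needed below.

LEMMA 1. *Any fixed hyperplane meets the interior of $\Omega_\sigma$ with probability at most $n/m$.*

*Proof.* Write the hyperplane as $\{f=0\}$ with $f$ affine. Perturb $f$ slightly, so that it is nonconstant on every line and its zero set still meets every interior that it met before. The concave function $-|f|$ then has a strict local minimum on each $\Omega_\sigma$, and it has two when $f$ takes both signs there. Now apply Theorem 1. □

Let $v$ be an edge-minimal vertex of $\Omega_\sigma$. For $j\in B(v)$, extend the edge on $L_j(v)$ to a ray from $v$. Let $w_j$ be the last basic point on this ray with $\psi(w_j)\ge\psi(v)$. Then $w_j\neq v$, and by concavity $w_j$ can be found by binary search. It need not be feasible. The condition to be tested is

$$\max_{x\in\Omega_\sigma}\ \sum_{j\in B(v)}\frac{s_j(x)}{s_j(w_j)}\ \le\ 1. \tag{SC}$$

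This requires one linear program. It is the test of Tuy (1964), with the edge extensions restricted to basic points.

THEOREM 2 (Tuy). *If an edge-minimal vertex $v$ satisfies* (SC), *then $v$ is a global minimum.*

*Proof.* For $x\in\Omega_\sigma$ put $y_j=s_j(x)/s_j(w_j)\ge0$. Then $x=v+\sum_j y_j(w_j-v)$, since both sides give the same values to the slacks $s_i$, $i\in B(v)$. By (SC), $x$ is a convex combination of $v$ and the $w_j$. Hence $\psi(x)\ge\psi(v)$. □

To estimate how often (SC) holds, one measure of the constraint data is required. Let $\Lambda\ge1$ be an integer for which there are numbers $\alpha_l>0$ and a set $V_0\subset V$, with $|V_0|\le|V|/m$, such that

$$\alpha_l\le |s_l(u)|<2^\Lambda\alpha_l\qquad\text{whenever } u\in V\setminus V_0\text{ and } s_l(u)\ne0. \tag{2}$$

The number $\Lambda$ depends on neither $\sigma$ nor $\psi$. For integer coefficients of absolute value at most $a$, Cramer's rule permits $V_0=\emptyset$ and $\Lambda=O(n\log(2na))$.

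For independent standard Gaussian coefficients, $\Lambda=\lceil 9\log_2M\rceil$ is admissible with probability $1-O(M^{-2})$. To see this, fix a basis, with basic point $u$. The vector $(u,1)$ spans a uniformly random direction, so $1+\|u\|^2\le M^8$ except with probability $O(\sqrt n\,M^{-4})$. Given $u$, each nonzero slack is normal with mean zero and variance $1+\|u\|^2$. Thus all their absolute values lie in $[M^{-4},M^5)$ except with probability $O(M^{-3})$. Markov's inequality, applied to the fraction of exceptional basic points, gives the claim.

THEOREM 3. *Except with probability at most*

$$16\,\Lambda\sqrt{\frac{n^3(1+\ln m)}{m}}, \tag{3}$$

*every edge-minimal vertex of $\Omega_\sigma$ satisfies* (SC).

*Proof.* We may assume $m\ge n$, since otherwise (3) exceeds 1. Then $M\le2m$, $|V|\le2K$ and $|V_0|\le 2K/m$. The idea is that most slacks are nearly constant on a typical feasible set, while a typical active slack can be expressed through many disjoint groups of other slacks.

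*Step 1. Variation of the slacks.* Let $a_l$ and $b_l$ be the minimum and maximum of $|s_l|$ on $\Omega_\sigma$, and put

$$\theta_l=1-a_l/b_l,\qquad \Theta=\sum_{l=1}^M\theta_l .$$

Both extremes are attained at vertices, since $s_l$ does not change sign on $\Omega_\sigma$.

If $u\in V$ and $s_l(u)\ne0$, then $s_l$ is nonconstant on each line through $u$. So $u$ maximizes $|s_l|$ for at most one $\sigma$, and minimizes it for at most one $\sigma$. It follows that, except with probability $2|V_0|/K\le4/m$, the value $b_l$ lies in $[\alpha_l,2^\Lambda\alpha_l)$, and $a_l$ either is zero or lies in the same interval. In that case

$$\theta_l\le\int_{\alpha_l/e}^{2^\Lambda\alpha_l}\mathbf 1[a_l<\tau<b_l]\,\frac{d\tau}{\tau}.$$

Indeed, the integral equals $\ln(b_l/a_l)\ge\theta_l$ if $a_l>0$, and it is at least 1 if $a_l=0$.

The event $a_l<\tau<b_l$ means that one of the hyperplanes $s_l=\pm\tau$ meets the interior of $\Omega_\sigma$. By Lemma 1 it has probability at most $2n/m$. Therefore

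$$\mathbf E\,\theta_l\le\frac{2n}{m}(1+\Lambda\ln2)+\frac4m\le\frac{8n\Lambda}{m},\qquad \mathbf E\,\Theta\le16n\Lambda. \tag{4}$$

If $\theta_l\le1/2$, then $b_l-a_l=\theta_lb_l\le2\theta_la_l$, and so

$$|s_l(x)-s_l(v)|\le2\theta_l\,|s_l(v)|\qquad\text{for all }x,v\in\Omega_\sigma. \tag{5}$$

*Step 2. Layers on a line.* This construction does not involve $\sigma$. Fix a line $L$, and let $u_l=L\cap H_l$ for each of the $m+1$ hyperplanes that cross it. Choose one of these points with the largest value of $\psi$. Call it the *peak* $p$, and let $H_h$ be the hyperplane crossing $L$ there.

Consider the indices $l$ with $u_l\ne p$ and $u_l\notin V_0$. The distance $\|u_l-p\|$ is proportional to $|s_h(u_l)|$. By (2), these indices can therefore be divided into at most $\Lambda$ classes, within each of which the distances differ by a factor of at most 2. Put $q_l=s_l/s_l(p)$. This affine function equals 1 at $p$ and 0 at $u_l$, so

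$$|q_l(u_j)|\le1+\frac{\|u_j-p\|}{\|u_l-p\|}\le3\qquad\text{if $j$ and $l$ are in the same class.} \tag{6}$$

Divide each class into successive layers as follows. Among the gradients $\nabla q_l$ of the indices not yet assigned, choose a basis of their span that has maximum volume. Its indices form the next layer. By Cramer's rule, each gradient available at that stage is a linear combination of the chosen ones with coefficients in $[-1,1]$. (This is Auerbach's construction, called a barycentric spanner by Awerbuch and Kleinberg (2008).)

Let $d(L,j)\ge1$ be the number of the layer containing $j$. A layer has at most $n$ members and a class has at most $m$ layers. Hence

$$\sum_j\frac1{d(L,j)}\le\Lambda n(1+\ln m). \tag{7}$$

*Step 3. Layers at a local minimum.* Let $v\notin V_0$ be an edge-minimal vertex of $\Omega_\sigma$, let $j\in B(v)$, and let $L=L_j(v)$, so that $v=u_j$. The neighbor of $v$ on $L$ has a larger value than $v$. By concavity, all basic points on the other side of $v$ have smaller values. The peak $p$ therefore lies on the ray used to define $w_j$, it is different from $v$, and $w_j$ is at or beyond it. Consequently

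$$0\le\frac{s_j(x)}{s_j(w_j)}\le q_j(x)\qquad\text{for }x\in\Omega_\sigma. \tag{8}$$

In particular, $d(L_j(v),j)$ is defined.

Let $D$ be the sum of $1/d(L_j(v),j)$ over all edge-minimal vertices $v\notin V_0$ of $\Omega_\sigma$ and all $j\in B(v)$. A pair $(L,j)$ determines $v$, and by Theorem 1 the point $v$ is edge-minimal for at most one $\sigma$. There are $n|V|/(m+1)\le2nK/m$ lines, so (7) gives

$$\mathbf E\,D\le\frac{2n^2\Lambda(1+\ln m)}{m}. \tag{9}$$

*Step 4. The test.* Suppose that $6\Theta D\le1$. Take $v$, $j$ and $L$ as in Step 3, and write $d=d(L,j)$. The first $d$ layers of the class of $j$ are disjoint. One of them, say $I$, therefore satisfies

$$\sum_{l\in I}\theta_l\le\Theta/d\le1/6 .$$

The gradient of $q_j$ is a combination of the gradients of the $q_l$, $l\in I$, with coefficients in $[-1,1]$. Since $q_j(v)=0$, inequalities (5) and (6) give, for all $x\in\Omega_\sigma$,

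$$q_j(x)\le\sum_{l\in I}|q_l(x)-q_l(v)|\le\sum_{l\in I}2\theta_l|q_l(v)|\le\frac{6\Theta}{d}.$$

Sum over $j\in B(v)$ and use (8). The maximum in (SC) is at most $6\Theta D\le1$.

Thus the conclusion can fail only if some edge-minimal vertex lies in $V_0$, or if $6\Theta D>1$. The first event has probability at most $|V_0|/K\le2/m$. By the Markov and Cauchy–Schwarz inequalities, together with (4) and (9), the second has probability at most

$$\mathbf E\sqrt{6\Theta D}\le\sqrt{6\,\mathbf E\Theta\ \mathbf E D}\le14\,\Lambda\sqrt{n^3(1+\ln m)/m}.$$

The sum of the two bounds is at most (3). □

## 3. Algorithm

By Theorems 1 and 3 it remains to find an edge-minimal vertex. Having few local minima does not by itself make this easy, since a descent path may be very long. The method below solves linear programs with random cost rows and adjusts the amount of randomness to the progress being made.

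Assume that $\psi$ is bounded on $X$ and has been shifted and scaled so that $0\le\psi\le1$ there. Let $R$ be the diameter of $X$, and suppose that $X$ contains the ball of radius $r$ about each basic point. Let $\kappa$ be an integer with $R/r\le2^\kappa$. If $\psi$ is concave on all of $\mathbf R^n$, one may take $X$ to be a large ball and $\kappa=2$.

For $v\in V$ and $\gamma\in\mathbf R$, define the convex set of cost rows

$$S(v,\gamma)=\{z\in\mathbf R^n:\ \psi(x)\le\gamma+z\cdot(x-v)\text{ for all }x\in X\}.$$

This is an approximate superdifferential of $\psi$ at $v$, and it grows with $\gamma$. Such sets appear in the global optimality condition of Hiriart-Urruty (1989).

LEMMA 2. *Let $v$ be a vertex of $\Omega_\sigma$ and let $\gamma>\psi(v)$.*

(a) *$S(v,\gamma)$ contains a ball of radius $(\gamma-\psi(v))/R$ and is contained in the ball of radius $\gamma/r$ about the origin.*

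(b) *If $z\in S(v,\gamma)$ and the vertex $u$ minimizes $z\cdot x$ on $\Omega_\sigma$, then $z\in S(u,\gamma)$ and $\psi(u)\le\gamma$.*

*Proof.* The inner ball in (a) may be centered at any supergradient of $\psi$ at $v$. For the outer ball, take $x=v-rz/\|z\|$ in the definition, which gives $0\le\gamma-r\|z\|$. For (b), the inequality $z\cdot u\le z\cdot v$ gives $\psi(x)\le\gamma+z\cdot(x-u)$ for all $x\in X$. Now set $x=u$. □

The main program is **GlobalSearch**. Its counter $k$ sets the decrease $2^{-k}$ that is currently being sought. The target is doubled after a success and halved after a failure.

**GlobalSearch:**

1. Solve one linear program to obtain a vertex $v$ of $\Omega_\sigma$. Set $k:=0$.
2. Let $v'$ be a neighbor of $v$ with the least value of $\psi$. If $\psi(v')>\psi(v)$, go to step (6).
3. If $\psi(v')<\psi(v)-2^{-k}$, set $v:=v'$ and $k:=k-1$, and go to step (2).
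4. Call **Descend**$(v,k)$. If it returns a vertex $u$, set $v:=u$ and $k:=k-1$, and go to step (2).
5. Set $k:=k+1$ and go to step (2).
6. Test (SC) at $v$. Return $v$, and declare it a global minimum if (SC) holds.

End **GlobalSearch.**

Procedure **Descend**$(v,k)$:

1. Set $\eta:=2^{-k}$, $T:=n(k+\kappa+3)$, $\gamma:=\eta\lceil\psi(v)/\eta\rceil$ and $v_0:=v$. For $t=0,\dots,T+1$ define $\gamma_t:=\gamma+\eta+t\eta/T$.
2. For $t=1,\dots,T$, do the following. Draw $z$ uniformly from $S(v_{t-1},\gamma_t)$, and let $v_t$ be an optimal vertex of the linear program $\min\{z\cdot x:x\in\Omega_\sigma\}$. If $\psi(v_t)<\psi(v)-\eta$, return $v_t$.
3. Report failure.

End **Descend.**

By Lemma 2(b) and induction, $\psi(v_t)\le\gamma_t$ throughout a call. Each set that is sampled therefore contains a ball of radius $\eta/(RT)$. The function values may rise within a call, but the incumbent $v$ of the main program only improves. The algorithm does not need to know $\Delta$ or $\Lambda$.

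## 4. Work and Error Bounds

The analysis compares two quantities. A call of **Descend** can fail only if it takes a step at which the volume of the sampled set does not more than double. The probability of such a step, summed over all orientations, is controlled by the number of basic points.

THEOREM 4. *Suppose that $0\le\psi\le 1$ on $X$ and $\Delta>0$, and let $J=\lfloor\log_2(1/\Delta)\rfloor$. For every $\sigma\in\Sigma$,* **GlobalSearch** *stops at an edge-minimal vertex, and any declaration of global optimality is correct. The expected number of linear programs, over $\sigma$ and the random cost rows, is at most*

$$32\Big(1+\frac nm\Big)n^2(J+\kappa+3)^3. \tag{10}$$

*The vertex returned is a global minimum except with probability at most $n/m$. It is declared to be one except with probability at most* (3).

*Proof.* Call a pass through steps (2)–(5) a success if it lowers $k$, and a failure if it raises $k$. A success at level $k$ lowers $\psi(v)$ by more than $2^{-k}$. This is impossible for $k=0$, so $k$ stays nonnegative. The number of successes is therefore at most the number $F$ of failures.

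**Descend** is called only when $\Delta\le\psi(v)-\psi(v')\le2^{-k}$, and hence only when $k\le J$. There can be at most $J+1$ consecutive failures, and each success moves to a better vertex. So the algorithm stops after a bounded number of passes, and by step (2) it stops at an edge-minimal vertex. The statements about global optimality now follow from Theorems 1, 2 and 3. It remains to bound $\mathbf E F$.

*Step 1. Repeated calls.* Give each call of **Descend** the label $(k,\gamma)$. Between the starts of two consecutive passes at level $k$ there is a success at level $k$ or $k+1$, so $\psi(v)$ falls by more than $\eta/2$. A call with label $(k,\gamma)$ has $\psi(v)\in(\gamma-\eta,\gamma]$. Each label therefore occurs at most twice in a run.

*Step 2. A count over orientations.* For $u\in V$, let $C_\sigma(u)$ be the cone of cost rows for which $u$ is optimal on $\Omega_\sigma$. Take it to be empty if $u\notin\Omega_\sigma$. A nonempty $C_\sigma(u)$ is generated by the vectors $\sigma_j\nabla s_j$, $j\in B(u)$. For fixed $u$, these cones are distinct orthants with respect to one basis, so their interiors are disjoint.

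For a label $(k,\gamma)$ and $1\le t\le T$, define

$$\mu_\sigma(k,\gamma,t)=\sum_{\substack{u\in V\\ \gamma-2\eta<\psi(u)\le\gamma_t}}\frac{\operatorname{vol}\big(S(u,\gamma_{t+1})\cap C_\sigma(u)\big)}{\operatorname{vol}S(u,\gamma_{t+1})}.$$

The denominators are positive by Lemma 2(a). The sets $S(u,\gamma_{t+1})$ do not depend on $\sigma$, so for each $u$ the fractions sum to at most 1 over $\sigma$. Since $\gamma_t\le\gamma+2\eta$, a given $u$ occurs for at most four multiples $\gamma$ of $\eta$. By (1), for fixed $k$ and $t$,

$$\mathbf E\sum_\gamma\mu_\sigma(k,\gamma,t)\le\frac{4|V|}{K}=4\Big(1+\frac nm\Big). \tag{11}$$

*Step 3. The probability that a call fails.* Fix $\sigma$ and a call with label $(k,\gamma)$, and condition on everything that precedes the call. Put $W_t=\operatorname{vol}S(v_t,\gamma_{t+1})$.

Suppose the call fails. We have $\gamma_1-\psi(v_0)\ge\eta$ and $\gamma_{T+1}\le4$, so Lemma 2(a) gives

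$$W_T/W_0\le\big(4R/(r\eta)\big)^n\le2^{n(k+\kappa+2)}<2^T .$$

Also, $\psi(v_t)\ge\psi(v_0)-\eta>\gamma-2\eta$ for every $t$. Hence for some $t\in\{1,\dots,T\}$,

$$W_t\le2W_{t-1}\qquad\text{and}\qquad\gamma-2\eta<\psi(v_t)\le\gamma_t. \tag{12}$$

Now fix $t$, and condition on the call up to the start of step $t$. By Lemma 2(b), the outcome $v_t=u$ requires the cost row to lie in $S(u,\gamma_{t+1})\cap C_\sigma(u)$. The probability of this outcome is thus at most

$$\operatorname{vol}\big(S(u,\gamma_{t+1})\cap C_\sigma(u)\big)/W_{t-1}.$$

For those $u$ that would satisfy (12), we have $W_{t-1}\ge\frac12\operatorname{vol}S(u,\gamma_{t+1})$. Summing over them shows that (12) holds at step $t$ with probability at most $2\mu_\sigma(k,\gamma,t)$. The call therefore fails with probability at most $2\sum_t\mu_\sigma(k,\gamma,t)$.

*Step 4. The total.* By Steps 1 and 3 and inequality (11),

$$\mathbf EF\le4\,\mathbf E\sum_{k=0}^J\sum_t\sum_\gamma\mu_\sigma(k,\gamma,t)\le16\Big(1+\frac nm\Big)n(J+1)(J+\kappa+3). \tag{13}$$

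There are at most $2F$ calls, and each solves at most $n(J+\kappa+3)$ linear programs. Adding the two linear programs in steps (1) and (6) of the main program keeps the total within (10). □

Exact sampling is not necessary. Suppose that each cost row is drawn within total variation distance $1/(4T)$ of the uniform distribution, and that a call reports failure if ever $\psi(v_t)>\gamma_t$. The failure probability of each call rises by at most $1/4$. As there are at most $2F$ calls, this adds at most $\frac12\mathbf EF$ to the right side of (13). The bound (10) is then at most doubled, and the other conclusions are unchanged.

Such samples can be produced efficiently when values and supergradients of $\psi$, and separating hyperplanes for $X$, are supplied by oracles. Testing whether $z\in S(v,\gamma)$ means maximizing a concave function over $X$, so the ellipsoid method provides a weak membership test (Grötschel, Lovász, and Schrijver 1988). Given such a test and known inner and outer balls, a convex body can be sampled within total variation distance $\beta$ at a cost polynomial in $n$, $1/\beta$ and the logarithm of the ratio of the radii (Dyer, Frieze, and Kannan 1991). Lemma 2(a) supplies the two balls. The cost of each sample, in oracle calls and arithmetic operations, is therefore polynomial in $n$, $J$ and $\kappa$.

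Finally, the dependence on $\Delta$ can be removed by a small random change of the linear term. Let $\ell$ be the least distance between two basic points. Fix $x_0\in X$ and $0<\varepsilon\le1$. Draw $\xi$ uniformly from $[-1,1]^n$, independently of $\sigma$, and put

$$\tilde\psi(x)=\frac13\Big(\psi(x)+\varepsilon+\frac{\varepsilon\,\xi\cdot(x-x_0)}{R\sqrt n}\Big).$$

THEOREM 5. *Let $\psi:X\to[0,1]$ be any concave function. Applied to $\tilde\psi$,* **GlobalSearch** *solves an expected number*

$$O\Big(\big(1+\tfrac nm\big)\,n^2\,\big(n\log M+\kappa+\log\tfrac{R}{\varepsilon\ell}\big)^3\Big)$$

*of linear programs. Its output $v$ satisfies $\psi(v)\le\min_{\Omega_\sigma}\psi+\varepsilon$ except with probability at most $n/m$. Except with probability at most* (3), *condition* (SC) *for $\tilde\psi$ holds and proves this inequality.*

*Proof.* The function $\tilde\psi$ is concave with values in $[0,1]$. The difference $3\tilde\psi-\psi$ varies by at most $\varepsilon$ over $X$. A global minimizer of $\tilde\psi$ is therefore $\varepsilon$-optimal for $\psi$.

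Two basic points $u\ne u'$ differ by at least $\ell/\sqrt n$ in some coordinate $i$. The coefficient of $\xi_i$ in $\tilde\psi(u)-\tilde\psi(u')$ is then at least $\varepsilon\ell/(3nR)$ in absolute value. Hence this difference lies in $[-\delta,\delta]$ with probability at most $3nR\delta/(\varepsilon\ell)$.

There are at most $M^{2n}$ pairs of basic points. So, for $\tilde\psi$, we have $\Delta>0$ almost surely, and

$$\Pr(J\ge k)\le3nM^{2n}\,\frac{R}{\varepsilon\ell}\,2^{-k}\qquad\text{for all integers }k\ge0 .$$

It follows that $\mathbf E(J+\kappa+3)^3=O\big((n\log M+\kappa+\log(R/(\varepsilon\ell)))^3\big)$. Apply Theorem 4 for each $\xi$ and average. □

For rational constraints and $\psi$ concave on $\mathbf R^n$, Cramer's rule gives a ball $X$ with $\kappa=2$ for which $\log(R/\ell)$ is polynomial in the length of the constraint data. The expected number of linear programs is then polynomial in that length and in $\log(1/\varepsilon)$, where $\varepsilon$ is measured relative to the range of $\psi$ on $X$.

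## 5. Examples

For the first example, identify $x\in\mathbf R^n$ with the polynomial $P_x(t)=t^n+x_nt^{n-1}+\dots+x_1$, and let $s_l(x)=P_x(l)$ for $l=1,\dots,M$. These hyperplanes are in general position. If $\sigma_M=1$ and $\sigma$ has exactly $n$ changes of sign, the interior of $\Omega_\sigma$ consists of the polynomials with one root in each of the corresponding intervals $(l,l+1)$. There are $\binom{M-1}{n}$ such vectors, so they make up all of $\Sigma$.

With probability at least $1-n(n-1)/(M-1)$, no two of these intervals are adjacent. Each root can then be moved independently to either end of its interval, which gives $2^n$ vertices. Thus the feasible sets covered by Theorems 3 and 4 can be far too large for vertex enumeration.

Now take $\psi(x)=-P_x(4/3)^2$. The affine function $P_x(4/3)$ is nonconstant on every line, and $\Delta>0$. When $\sigma_1\ne\sigma_2$, this function takes both signs on $\Omega_\sigma$, so $\psi$ has two strict local minima. That happens with probability $n/(m+n-1)$. The quantity $n/m$ in Theorem 1 is therefore asymptotically sharp as $m/n\to\infty$.

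The second example concerns the sufficient condition of Phillips and Rosen (1993). Let $\psi(x,y)=y-x^2$ on $\mathbf R^2$, and take the $2N$ lines

$$y=2i\,(x-i-\tfrac14),\quad i=1,\dots,N,\qquad\qquad y=\frac{l}{10N},\quad l=1,\dots,N.$$

In the strip $0\le y\le1/10$, the $i$th steep line has $i+0.25\le x\le i+0.3$. The strip therefore contains $(N-1)^2$ quadrilateral regions.

Consider one of them, lying between steep lines $i-1$ and $i$, and let $[\beta_1,\beta_2]$ be its range of $x$. The function $\psi$ decreases with $x$ along horizontal segments. It also decreases with $x$ along the right edge, where its derivative is $2i-2x<0$. So the global minimum is the upper right corner, at which $x=\beta_2$.

At such a point, the condition of Phillips and Rosen on the initial rectangle requires the corner to minimize the secant cost $y-(\beta_1+\beta_2)x$. But $\beta_1+\beta_2\le2i-0.4$, so this cost is strictly smaller at the lower right corner, and the condition fails.

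A small perturbation by rationals with denominators polynomial in $N$ puts the lines in general position and preserves these strict inequalities. It also gives $\Lambda=O(\log N)$. Since $K=(2N-1)(N-1)$, the secant condition fails with probability at least $(N-1)/(2N-1)$, which tends to $1/2$. By Theorem 3, the probability that some edge-minimal vertex fails (SC) on the same problems tends to zero.
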